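\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{\textbf{The fully entanglement-assisted capacity region of Hadamard quantum broadcast channels is uncomputable}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hadamard broadcast channel is an isometry from one sender to two receivers whose marginal to the weaker receiver is entanglement-breaking. Its classical capacity region has a computable single-letter formula when no entanglement is shared, and also when the sender shares entanglement with the stronger receiver only. We prove that giving entanglement to the weaker receiver makes the region uncomputable. No algorithm that takes a finite-dimensional Hadamard broadcast channel with algebraic entries, the dimension being part of the input, approximates the region to within any fixed additive error. This holds whether the sender shares entanglement with the weaker receiver alone, with each receiver separately, or with both through an arbitrary tripartite state. As a consequence, the quantum auxiliary systems in the entanglement-assisted Marton region have no computable dimension bound, even for approximation and even for channels that are both degraded and isometric. The proof builds on $\mathrm{MIP}^*=\mathrm{RE}$ and encodes quantum graph coloring in a channel that has no environment.
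\end{abstract}

\section{Introduction}

Two of the oldest solved cases of the classical broadcast problem \cite{C72} are the degraded channel \cite{G74} and the deterministic channel \cite{P78,M79}. Both have computable single-letter capacity regions. For quantum broadcast channels \cite{YHD}, one might expect the closest analogues of these results to hold with entanglement assistance, since assistance gives every point-to-point channel a computable single-letter capacity \cite{BSST}. Dupuis, Hayden, and Li \cite{DHL} did obtain an assisted version of Marton's region, and they proved that its regularization is optimal. Their formula contains quantum auxiliary systems of unbounded dimension.

Wang, Das, and Wilde \cite{WDW} introduced Hadamard broadcast channels, which combine the two favorable features: they are degraded, and they are isometries. They found single-letter formulas for three capacity regions of these channels, one of which allows the sender Alice to share entanglement with the stronger receiver Bob. Their converses need only classical auxiliary variables, apart from a purifying system of bounded dimension. They closed by noting that quantities with quantum auxiliary variables are not known to be tractable, and that the Hadamard structure avoids this difficulty for the tasks they treat. Those tasks do not include entanglement assistance for the weaker receiver Charlie, and in particular they do not include the fully assisted setting of \cite{DHL}.

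Here we show that in these remaining settings the difficulty cannot be avoided. If Charlie is assisted, then approximating the capacity region of a given Hadamard broadcast channel, to within any fixed number of bits, would solve the halting problem (Theorem~\ref{thm:main}). It does not matter whether Bob is also assisted or whether tripartite entanglement is allowed. The hard channels have finite but unbounded dimension, and Charlie's output is classical. The unassisted and Bob-assisted regions of the same channels are computable by \cite{WDW}. So free entanglement turns a solved problem into an unsolvable one.

Several earlier results are related. Beigi and Gohari \cite{BG} used Kochen--Specker sets to show that a quantum auxiliary system can outperform every classical one. Recent work rules out exact dimension bounds for some auxiliary systems \cite{AS,WCDHW}. Leditzky, Alhejji, Levin, and Smith \cite{LALS} derived undecidability for multiple access channels with entangled senders by building a nonlocal game into the channel, and we follow this general idea. Bhattacharyya, Mehta, and Zhao \cite{BMZ} proved uncomputability of a restricted entanglement-assisted one-shot zero-error capacity, and Xiao \cite{X} proved that the unassisted quantum capacity is uncomputable. These results do not cover the present problem.

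The new obstacle is that an isometry cannot discard anything. Any part of a player's answer that does not reach Charlie reaches Bob. We therefore construct a game in which Alice's answer is a quantum system, the referee measures all of it, and Charlie predicts the whole outcome. Likewise, any part of Alice's question that is hidden from Charlie reaches Bob coherently, where it could carry a superdense code. We arrange that exactly one qubit of the question is hidden. A perfect strategy for the game leaves this qubit able to carry one bit. When even approximately perfect strategies do not exist, we show that near the rate pair of interest Charlie can infer its value, so that it adds almost nothing to the sum rate. That step uses the analytic approach to parallel repetition \cite{DS,DSV}, together with a random Clifford measurement that prevents the receivers from dividing the answer system between them.

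Section~\ref{sec:channels} recalls the class of channels. Section~\ref{sec:regions} defines the assisted regions and states the main theorem. Section~\ref{sec:game} constructs the game. Section~\ref{sec:gap} builds a channel from the game and proves an achievability statement and a converse for it. Section~\ref{sec:proof} deduces uncomputability, and Section~\ref{sec:conclusion} lists open questions. All systems are finite-dimensional, logarithms are base two, and standard facts about entropies and distances can be found in \cite{Wbook}.

\section{Hadamard quantum broadcast channels}\label{sec:channels}

Following \cite{WDW}, a broadcast channel $\cN_{A\to BC}$ is called Hadamard if it is conjugation by an isometry
\begin{equation}\label{eq:hadamard}
\sum_x |x\rangle_B\,|\psi^x\rangle_C\,\langle\phi^x|_A ,
\qquad \sum_x|\phi^x\rangle\langle\phi^x|_A=I_A ,
\end{equation}
where the $|x\rangle$ are orthonormal and the $|\psi^x\rangle$ are unit vectors. Bob can reproduce Charlie's marginal by measuring $x$ and preparing $|\psi^x\rangle$, so the channel is degraded. Tensor powers of a Hadamard broadcast channel are again Hadamard.

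In all of our examples, any two of the vectors $|\psi^x\rangle$ are equal or orthogonal. We then say that \emph{Charlie's output is classical}. In this case Bob's marginal is block diagonal and contains a classical copy of Charlie's output. As an input to an algorithm, a channel is specified by its dimensions and by the entries of the vectors in \eqref{eq:hadamard}, which we require to be algebraic numbers.

\section{Entanglement-assisted capacity regions}\label{sec:regions}

\subsection{Definition of the regions}

An $(n,M_B,M_C,\varepsilon)$ assisted code begins with a state $\Psi_{A_0B_0C_0}$ shared by Alice, Bob, and Charlie. Alice receives independent uniform messages $M_1\in\{1,\dots,M_B\}$ and $M_2\in\{1,\dots,M_C\}$. She applies a channel $A_0\to A^n$ depending on both and sends $A^n$ through $\cN^{\otimes n}$. Bob measures $B_0B^n$ to estimate $M_1$, and Charlie measures $C_0C^n$ to estimate $M_2$. The probability that either is wrong must be at most $\varepsilon$.

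A pair $(R_B,R_C)$ of nonnegative rates is achievable if, for all $\varepsilon,\delta>0$ and all large $n$, there is such a code with $\log M_B\ge n(R_B-\delta)$ and $\log M_C\ge n(R_C-\delta)$. Taking closures gives three capacity regions,
\begin{equation}\label{eq:regions}
\cC_{\rm weak}(\cN)\subseteq\cC_{\rm pair}(\cN)\subseteq\cC_{\rm tri}(\cN).
\end{equation}
For $\cC_{\rm weak}$ the system $B_0$ is trivial. For $\cC_{\rm pair}$ the state $\Psi$ is the product of an Alice--Bob state and an Alice--Charlie state. For $\cC_{\rm tri}$ it is arbitrary. By teleportation and superdense coding, the entanglement-assisted quantum capacity region of \cite{DHL} is $\frac12\cC_{\rm pair}$.

\subsection{Achievable rate region for an arbitrary channel}

Expressed in classical rates, the coding theorem of Dupuis, Hayden, and Li reads as follows.

\begin{theorem}[\cite{DHL}]\label{thm:DHL}
For every $n$ and every state on $A_1A_2A^n$, possibly mixed, $\cC_{\rm pair}(\cN)$ contains all nonnegative pairs with
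\begin{equation}\label{eq:marton}
\begin{gathered}
nR_B\le I(A_1;B^n),\qquad nR_C\le I(A_2;C^n),\\
n(R_B+R_C)\le I(A_1;B^n)+I(A_2;C^n)-I(A_1;A_2),
\end{gathered}
\end{equation}
the quantities being evaluated after $\cN^{\otimes n}$ acts on $A^n$.
\end{theorem}

Let $\cM(\cN)$ be the union of these sets for $n=1$, with no bound on the dimensions of $A_1$ and $A_2$. Let $\cM_m(\cN)$ be the union over all choices with $n$, $\dim A_1$, and $\dim A_2$ at most $m$.

\subsection{Uncomputability for Hadamard broadcast channels}

Distances between rate pairs are taken in the maximum norm. To \emph{approximate a region within $\Delta$} means to output a finite set of rational points at Hausdorff distance at most $\Delta$ from it. Fix any computable function $g:\mathbb N\to\mathbb N$ with $g(x)/x\to0$, for example a constant, and put $\Delta(\cN)=g(\lceil\log\dim A\rceil)$.

\begin{theorem}\label{thm:main}
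Let $\cC$ be any one of the three regions in \eqref{eq:regions}. No algorithm approximates $\cC(\cN)$ within $\Delta(\cN)$ for every Hadamard broadcast channel $\cN$ with algebraic entries. This remains true if Charlie's output is required to be classical.
\end{theorem}

\begin{corollary}\label{cor:dim}
There is no computable function $m(\cN)$ such that, for all of these channels, every point of $\cM(\cN)$ lies within distance $\Delta(\cN)$ of $\cM_{m(\cN)}(\cN)$.
\end{corollary}

\section{A game with completely measured answers}\label{sec:game}

\subsection{Quantum graph coloring}

A \emph{quantum coloring} of a finite simple graph $\Gamma$ assigns to each vertex $v$ a projective measurement $\{P^v_a\}_{a\in\mathbb Z_3}$ on a common nonzero finite-dimensional space, such that $P^v_aP^{v'}_a=0$ for all edges $\{v,v'\}$ and all colors $a$. An \emph{approximate quantum coloring} is a sequence of correlations $p(a,a'|v,v')$, each arising from local measurements on a finite-dimensional bipartite state, along which
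\begin{equation}\label{eq:approx}
p(a,a'|v,v)\to0\ \text{ for }a\ne a',\qquad p(a,a|v,v')\to0\ \text{ for edges }\{v,v'\}.
\end{equation}

\begin{theorem}[\cite{JNVWY,H}]\label{thm:coloring}
There is an algorithm that maps a Turing machine to a graph $\Gamma$ such that $\Gamma$ has a quantum coloring if the machine halts, and has no approximate quantum coloring otherwise.
\end{theorem}

Indeed, Ji, Natarajan, Vidick, Wright, and Yuen \cite{JNVWY} give a game that has a perfect finite-dimensional synchronous strategy in the halting case and entangled value at most $1/2$ otherwise. Harris \cite[Proposition~2.3, Theorems~4.5 and~4.6]{H}, building on Ji \cite{J}, converts any synchronous game into a three-coloring game. One of these two games has a perfect finite-dimensional strategy if and only if the other does, and the same holds for limits of finite-dimensional strategies.

We make two normalizations. Replacing $P^v_a$ by $\bigoplus_{c\in\mathbb Z_3}P^v_{a+c}$, we may take all projectors of a quantum coloring to have the same rank. We may also take $\Gamma$ to be connected with at least one edge, by adding a disjoint edge and then identifying one vertex from each component. A quantum coloring survives the identification, because the measurements on each component can be conjugated by a unitary to agree at the common vertex. An approximate coloring of the new graph pulls back to the old one.

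\subsection{Definition of the game}

The game is played on a graph whose vertices we call \emph{sites} and whose edges we call \emph{links}. A link, written $(u,a)\sim(u',a')$, joins two sites $u,u'$ and marks one outcome in $\mathbb Z_3$ at each. Every vertex of $\Gamma$ is a site. For each edge $\{v,v'\}$ of $\Gamma$ and each color $a$, we add three new sites $\alpha,\beta,\gamma$ and four links:
\begin{equation}\label{eq:links}
(v,a)\sim(\alpha,0),\qquad(\alpha,0)\sim(\gamma,0),\qquad(\gamma,1)\sim(\beta,0),\qquad(\beta,0)\sim(v',a).
\end{equation}
Let $\cL$ be the set of links. The graph of sites and links is connected.

A link $q$ of the form $(u,a)\sim(u',a')$ has an orthonormal basis of $\mathbb C^3$ at each end:
\begin{equation}
(f^{q,u}_{a},f^{q,u}_{a+1},f^{q,u}_{a+2})=(|0\rangle,|1\rangle,|2\rangle),\qquad
(f^{q,u'}_{a'},f^{q,u'}_{a'+1},f^{q,u'}_{a'+2})=(|0\rangle,|+\rangle,|-\rangle),
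\end{equation}
where $|\pm\rangle=(|1\rangle\pm|2\rangle)/\sqrt2$. The two marked outcomes thus correspond to the same vector.

In the game, Alice is given a uniformly random link $q$ and returns a qutrit. The referee picks a uniformly random end $u$ of $q$ and measures the qutrit in the basis $\{f^{q,u}_y\}_y$. Charlie is given only $u$ and has to predict $y$. We write $\pi(q,u)$ for the distribution of the questions, and $\E_q$, $\E_u$, and $\E_{q|u}$ for the associated averages.

\subsection{Perfect strategies}

\begin{lemma}\label{lem:complete}
Suppose that $\Gamma$ has a quantum coloring. Then there are finite-dimensional spaces $\mathcal H$ and $\mathcal K$, a projective measurement $\{\Pi^u_y\}_y$ on $\mathcal H$ for each site, and a unitary $U_q:\mathcal H\to\mathbb C^3\otimes\mathcal K$ for each link, such that at both ends $u$ of $q$,
\begin{equation}\label{eq:perfect}
U_q\Pi^u_yU_q^\dagger=|f^{q,u}_y\rangle\langle f^{q,u}_y|\otimes I_{\mathcal K}.
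\end{equation}
\end{lemma}

\begin{proof}
Take a coloring with equal ranks. Put $\Pi^v=P^v$ and, for the sites in \eqref{eq:links},
\begin{equation}
(\Pi^\gamma_0,\Pi^\gamma_1,\Pi^\gamma_2)=(P^v_a,\ P^{v'}_a,\ I-P^v_a-P^{v'}_a).
\end{equation}
These three projectors also have equal rank. On the range of $I-P^v_a$, the operators $\Theta=\Pi^v_{a+1}-\Pi^v_{a+2}$ and $\Theta'=\Pi^\gamma_1-\Pi^\gamma_2$ are therefore traceless Hermitian involutions.

Some Hermitian involution $\Theta''$ anticommutes with both. To see this, use Jordan's lemma to split the space into irreducible blocks of dimension one or two. On a two-dimensional block, $\Theta$ and $\Theta'$ are spin observables, and we take the spin observable along an axis perpendicular to both. On a one-dimensional block they act by a pair of signs $(\epsilon,\epsilon')$. Since both traces vanish, this pair occurs exactly as often as $(-\epsilon,-\epsilon')$. We match such blocks and let $\Theta''$ swap them.

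Set $\Pi^\alpha_0=P^v_a$, and let $\Pi^\alpha_1,\Pi^\alpha_2$ project onto the $+1$ and $-1$ eigenspaces of $\Theta''$. Any ordered pair of anticommuting Hermitian involutions is unitarily equivalent to the pair of Pauli operators $(\sigma_Z\otimes I,\sigma_X\otimes I)$. Applying this to $(\Theta,\Theta'')$ and to $(\Theta'',\Theta')$ gives \eqref{eq:perfect} for the two links at $\alpha$. The site $\beta$ is treated in the same way on the range of $I-P^{v'}_a$.
\end{proof}

\subsection{Soundness and repetition}

For soundness we use a quadratic relaxation of the game, adapted from the one that Dinur, Steurer, and Vidick \cite{DSV} introduced for projection games with classical answers. Let $(X^q)_{q\in\cL}$ be positive semidefinite operators on $\mathbb C^3\otimes W$, and define operators on $W$ by
\begin{equation}\label{eq:Xuy}
X^q_{u,y}=\langle f^{q,u}_y|X^q|f^{q,u}_y\rangle,\qquad \bar X^u_y=\E_{q|u}X^q_{u,y}.
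\end{equation}
Let $\lambda$ be the least number such that, for all systems $W$ and all such families,
\begin{equation}\label{eq:lambda}
\E_u\sum_y\|\bar X^u_y\|_2^2\le\lambda\,\E_q\|\Tr_{\mathbb C^3}X^q\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:sound}
If $\Gamma$ has no approximate quantum coloring, then $\lambda<1$.
\end{lemma}

\begin{proof}
Put $\Omega^q=\Tr_{\mathbb C^3}X^q$, which equals $\sum_yX^q_{u,y}$ at either end $u$ of $q$. Expanding the squares gives
\begin{equation}\label{eq:defect}
\E_q\|\Omega^q\|_2^2-\E_u\sum_y\|\bar X^u_y\|_2^2
=\E_{q,u}\Big[\sum_y\|X^q_{u,y}-\bar X^u_y\|_2^2+\sum_{y\ne y'}\Tr\{X^q_{u,y}X^q_{u,y'}\}\Big].
\end{equation}
Every term on the right is nonnegative, so $\lambda\le1$.

Suppose that $\lambda=1$. Choose a sequence of families with $\E_q\|\Omega^q\|_2^2=1$ along which \eqref{eq:defect} tends to zero. The operators in \eqref{eq:Xuy} are then bounded in Hilbert--Schmidt norm. Write $\approx$ when a difference tends to zero in that norm. By \eqref{eq:defect},
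\begin{equation}\label{eq:orth1}
X^q_{u,y}\approx\bar X^u_y,\qquad \Tr\{\bar X^u_y\bar X^u_{y'}\}\to0\quad(y\neq y').
\end{equation}
Across a link $(u,a)\sim(u',a')$ we therefore have $\sum_y\bar X^u_y\approx\sum_y\bar X^{u'}_y$, and also $\bar X^u_a\approx\bar X^{u'}_{a'}$ because the marked vectors coincide. Following the links in \eqref{eq:links} gives $\bar X^v_a\approx\bar X^\gamma_0$ and $\bar X^{v'}_a\approx\bar X^\gamma_1$. Hence
\begin{equation}\label{eq:orth2}
\Tr\{\bar X^v_a\bar X^{v'}_a\}\to0\quad\text{for every edge }\{v,v'\}\text{ and color }a.
\end{equation}

By connectivity, the sums $\Omega^v=\sum_a\bar X^v_a$ all agree up to $\approx$, and their norms tend to one. Fix a vertex $v_0$ and let $\Omega=\Omega^{v_0}+\sum_v(\Omega^v-\Omega^{v_0})_+$, where the subscript denotes the positive part. Then $\Omega\ge\Omega^v$ and $\Omega\approx\Omega^v$. Add $\Omega-\Omega^v$ to $\bar X^v_0$. This preserves the limits in \eqref{eq:orth1} and \eqref{eq:orth2}, and it makes $\sum_a\bar X^v_a=\Omega$ exact.

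We finish with the standard passage from such operators to a correlation (see \cite{SV}). The operators $\Omega^{-1/2}\bar X^v_a\Omega^{-1/2}$ form a measurement on the support of $\Omega$. Let one player use these and the other use their transposes, on the state proportional to $(\Omega\otimes I)\sum_i|ii\rangle$. The resulting correlation is $\Tr\{\bar X^v_a\bar X^{v'}_{a'}\}/\|\Omega\|_2^2$. It satisfies \eqref{eq:approx}, contrary to the hypothesis.
\end{proof}

We now repeat the game $k$ times and pad the answer. From here on, $q\in\cL^k$, $u$ is a $k$-tuple of sites, and $\pi$ is the product distribution. Put
\begin{equation}\label{eq:params}
d=2|\cL|^k,\qquad N=k\lceil2\log d\rceil,\qquad K=3^N,\qquad s=\log K .
\end{equation}
Let $S$ consist of $N$ qutrits. For $y\in\mathbb Z_3^N$, let $|f^{q,u}_y\rangle$ be the product vector that uses the $k$ link bases on the first $k$ qutrits and the standard basis on the rest. We keep the notation \eqref{eq:Xuy}.

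\begin{lemma}\label{lem:repeat}
For all positive semidefinite operators $(X^q)_{q\in\cL^k}$ on $SW$,
\begin{equation}\label{eq:repeat}
\E_u\sum_y\|\bar X^u_y\|_2^2\le\lambda^k\,\E_q\|\Tr_SX^q\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j\le k$, trace out all but the first $j$ qutrits and apply the operation \eqref{eq:Xuy} in the first $j$ coordinates. This gives positive semidefinite operators on $W$, indexed by $j$ sites, $j$ outcomes, and $k-j$ links. Let $c_j$ be their squared Hilbert--Schmidt norm, summed over outcomes and averaged over sites and links. Then $c_0=\E_q\|\Tr_SX^q\|_2^2$.

Fix the indices of every coordinate other than $j$, and perform the operations on those coordinates first. What remains is a positive semidefinite family on the $j$th qutrit and $W$, indexed by the $j$th link. Thus \eqref{eq:lambda} gives $c_j\le\lambda c_{j-1}$.

Finally, the left side of \eqref{eq:repeat} is obtained from $c_k$ by splitting the trace over the last $N-k$ qutrits into positive semidefinite terms. It is at most $c_k$, since the omitted cross terms are nonnegative.
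\end{proof}

\section{A Hadamard broadcast channel with a capacity gap}\label{sec:gap}

\subsection{Definition of the channel}

The input is $A=JQS$, where $J$ is a qubit and $Q$ has a basis indexed by $\cL^k$. Write
\begin{equation}
\Lambda=\log\dim A=\log d+s .
\end{equation}
For a triple $e=(u,q_0,q_1)$, put $\pi(e)=\pi(u)\pi(q_0|u)\pi(q_1|u)$. Under this distribution $q_0$ and $q_1$ are each uniform. We only use triples with $\pi(e)>0$.

Let $\mathrm{Cl}_N$ be the Clifford group of $N$ qutrits modulo phases. It is finite and has representatives with algebraic entries. It contains the qutrit permutations and the single-qutrit Fourier transforms. On any set of qutrits, it acts transitively on the nonidentity Weyl operators up to phases.

The channel $\cN_k$ is given by \eqref{eq:hadamard} with two families of vectors. Here $z\in\{0,1\}$, $y\in\mathbb Z_3^N$, and $G\in\mathrm{Cl}_N$:
\begin{align}
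|\phi^{e,y,z}\rangle&=\sqrt{|\cL|^k\pi(e)/2}\;|z\rangle_J|q_z\rangle_Q|f^{q_z,u}_y\rangle_S,
&|\psi^{e,y,z}\rangle&=|e,y\rangle,\label{eq:gamemode}\\
|\phi^{z,q,G,y}\rangle&=(2|\mathrm{Cl}_N|)^{-1/2}\,|z\rangle_J|q\rangle_Q\,G^\dagger|y\rangle_S,
&|\psi^{z,q,G,y}\rangle&=|z,q,G,y\rangle.\label{eq:cliffmode}
\end{align}
Distinct labels in Charlie's system denote orthonormal vectors. In each family the operators $|\phi\rangle\langle\phi|$ sum to $I_A/2$. Hence $\cN_k$ is a Hadamard broadcast channel with algebraic entries, Charlie's output is classical, and $\cN_k$ is computable from $\Gamma$ and $k$.

In effect, a fair coin independent of the input selects one of two modes.
\begin{itemize}
\item In the \emph{game mode} \eqref{eq:gamemode}, on input $|z\rangle|q\rangle$, the channel draws $u$ and a decoy question consistent with $u$. It places $q$ in position $z$ of the pair $(q_0,q_1)$ and the decoy in the other position. It then measures $S$ as the referee would. Charlie receives $e$ and $y$, in registers $E$ and $Y$.
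\item In the \emph{Clifford mode} \eqref{eq:cliffmode}, the channel measures $J$ and $Q$, and it measures $S$ in a random Clifford basis. Charlie receives the basis and all of the outcomes.
\end{itemize}
Bob receives a classical copy of Charlie's output together with the qubit $J$, which is in the known state $|z\rangle$ in the Clifford mode. We write $Z$ for the outcome of measuring $J$ in the standard basis.

\begin{theorem}\label{thm:gap}
\begin{enumerate}
\item[(a)] If $\Gamma$ has a quantum coloring, then for every $k$ the pair $(\log d,\,s)$ belongs to both $\cC_{\rm weak}(\cN_k)$ and $\cM(\cN_k)$.
\item[(b)] If $\Gamma$ has no approximate quantum coloring, then for all sufficiently large $k$ the pair $(\log d-\frac18,\,s-\frac18)$ does not belong to $\cC_{\rm tri}(\cN_k)$.
\end{enumerate}
\end{theorem}

\subsection{Achievability}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(a)]
Take the objects of Lemma~\ref{lem:complete}. For one use of the channel, let Alice and Charlie share a maximally entangled state on two copies of $\mathcal H^{\otimes k}\otimes(\mathbb C^3)^{\otimes(N-k)}$. Alice chooses any of the $d$ pairs $(z,q)$ and prepares $|z\rangle|q\rangle$. She applies the $k$ unitaries belonging to $q$, discards $\mathcal K^{\otimes k}$, and sends the remaining $N$ qutrits as $S$. Bob recovers $(z,q)$ without error in both modes. In the game mode he does so by measuring $J$ and reading $q_z$.

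The channel's measurement of $S$ amounts to a projective measurement of Alice's share with $K$ projectors of equal rank. Charlie knows which measurement this is. In the Clifford mode he receives $q$ and $G$, and in the game mode \eqref{eq:perfect} shows that it depends only on $u$. Measuring his own share with the transposed projectors therefore returns $y$ with certainty. On his share of an unused maximally entangled state, the same measurement returns a uniform outcome.

We send Charlie's message by position-based coding \cite{AJW}. The two parties share $M_C=\lfloor K^n/n\rfloor$ blocks, each containing $n$ of these entangled states. Alice uses block number $M_2$, and she chooses the $n$ pairs $(z,q)$ to spell out $M_1$. Charlie measures every block and looks for the one that reproduces all $n$ outcomes $y$. The correct block always passes and each other block passes with probability $K^{-n}$, so the error probability is at most $1/n$. Thus $(\log d,s)\in\cC_{\rm weak}(\cN_k)$.

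For the second claim, take $(z,q)$ uniform, let $A_1$ be a classical copy of it, and let $A_2$ be Charlie's share. Then $I(A_1;B)=\log d$ and $I(A_1;A_2)=0$. The system $A_2$ is maximally mixed, and given $C$ it is maximally mixed on a subspace of relative dimension $1/K$. So $I(A_2;C)=s$, and \eqref{eq:marton} holds with $n=1$.
\end{proof}

\subsection{Converse}

The converse has three steps. We first reduce an arbitrary code to a single-letter state. We then show that near the target rates, Charlie's auxiliary system must purify almost all of $S$. Finally, we show that such a system reveals $Z$ when $\lambda<1$.

We use the following identity twice (see \cite{Co}). Let a state on two systems $V_1V_2$ be pure, and let $O$ be the outcome of a projective measurement $\{\Pi_o\}$ on $V_1$. With $\mathcal P(\rho)=\sum_o\Pi_o\rho\Pi_o$,
\begin{equation}\label{eq:coles}
H(O|V_2)=H(\mathcal P(\rho_{V_1}))-H(\rho_{V_1})=D(\rho_{V_1}\|\mathcal P(\rho_{V_1})).
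\end{equation}
It holds because the state is pure both before the measurement and conditioned on each outcome.

\begin{proposition}\label{prop:outer}
Let $(R_B,R_C)\in\cC_{\rm tri}(\cN_k)$ and $\delta>0$. There is a state
\begin{equation}\label{eq:single}
\sum_{z,q}p(z,q)\,|z\rangle\langle z|_J\otimes|q\rangle\langle q|_Q\otimes\rho^{z,q}_{SRW}
\end{equation}
such that
\begin{align}
R_B+R_C&\le\Lambda-\tfrac12+h+\delta,\label{eq:b1}\\
R_B+R_C&\le\Lambda+\tfrac12-\tfrac12(s-r-w)+\delta,\label{eq:b2}\\
R_C&\le\Lambda-\tfrac12-\tfrac12(s-w)+\delta.\label{eq:b3}
\end{align}
Here $h=H(Z|EYW)$ is evaluated in the game mode, while $r=s-H(Y|GZQR)$ and $w=s-H(Y|GZQW)$ are evaluated in the Clifford mode.
\end{proposition}

\begin{proof}
Consider an $(n,M_B,M_C,\varepsilon)$ code, and put $R_0=M_1B_0$ and $W_0=M_2C_0$. Dephasing Charlie's output changes neither receiver's marginal. So we may regard $C^n$ as classical data held by both receivers, with Bob also holding $J^n$. By Fano's inequality and data processing,
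\begin{equation}\label{eq:fano}
(1-\varepsilon)\log M_B-1\le I_B\equiv I(M_1;B_0C^nJ^n),\qquad
(1-\varepsilon)\log M_C-1\le I_C\equiv I(M_2;C_0C^n).
\end{equation}

Split each output as $C_i=T_iO_i$. The part $T_i$ records the mode, together with $(e,y)$ in the game mode and $(z,q)$ in the Clifford mode. The part $O_i$ is empty in the game mode and equals $(G,y)$ in the Clifford mode. Let $L_i$ consist of all $T_j$ with $j\ne i$ and all $O_j$ with $j<i$.

To obtain \eqref{eq:single}, choose $i$ uniformly, apply the channel to every input except $A_i$, and set $A=A_i$. Let $R$ consist of $R_0$ and a copy of $(i,L_i)$, and let $W$ consist of $W_0$ and another copy. We may dephase $J$ and $Q$ without affecting $h$, $r$, or $w$, because every vector in \eqref{eq:gamemode} and \eqref{eq:cliffmode} is a standard basis vector on $JQ$.

We need two preliminary bounds. The messages are independent of each other and of $B_0C_0$, so for any function $\Sigma$ of $C^n$,
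\begin{equation}\label{eq:coop}
I(M_1;B_0W_0\Sigma)+I(M_2;C_0\Sigma)\le I(M_1;\Sigma|B_0C_0M_2)+I(M_2;\Sigma|B_0C_0)\le I(R_0W_0;\Sigma).
\end{equation}
Next, let $V$ be any system correlated with one channel input. Conditioned on the game mode, the measurement operator for the value $e$ is at most $|\cL|^k\pi(e)I_A$. Thus $\rho_{VE}\le|\cL|^k\rho_V\otimes\pi_E$, and so $I(V;E)\le\log d-1$. In the Clifford mode $I(V;ZQ)\le\log d$, and $G$ is independent of $VZQ$. In either mode, $Y$ adds at most $s$ bits. Averaging over the modes and using the chain rule over the $n$ uses gives
\begin{equation}\label{eq:caps}
I(R_0W_0;C^n)\le n(\Lambda-\tfrac12),\qquad I(R_0W_0;T^n)\le n(\Lambda-\tfrac12-\tfrac s2).
\end{equation}

To prove \eqref{eq:b1}, put $V=B_0C^n$ and observe that
\begin{align}
I_B&=I(M_1;V)+H(J^n|V)-H(J^n|VM_1)\\
&\le I(M_1;VZ^n)+H(Z^n|VM_1)-H(J^n|VM_1)\\
&\le I(M_1;VZ^n)+H(Z^n|C^nW_0)\\
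&\le I(M_1;B_0W_0C^n)+2H(Z^n|C^nW_0).\label{eq:factor2}
\end{align}
The first inequality holds because dephasing $J^n$ does not decrease $H(J^n|V)$. For the second, apply \eqref{eq:coles} with $V_1=J^nVM_1$. The purifying system can be chosen to contain $W_0$ and a copy of the classical system $C^n$, and discarding the rest of it cannot decrease the conditional entropy. The last inequality follows by adjoining $W_0$ and using $I(M_1;Z^n|VW_0)\le H(Z^n|C^nW_0)$, which is valid because $Z^n$ is classical.

Since $C_i$ determines $Z_i$ in the Clifford mode,
\begin{equation}
H(Z^n|C^nW_0)\le\sum_iH(Z_i|C_iL_iW_0)=nh/2 .
\end{equation}
Combining this with \eqref{eq:factor2}, \eqref{eq:coop}, and \eqref{eq:caps} gives $I_B+I_C\le n(\Lambda-\frac12+h)$.

For the other two bounds, the chain rule and the independence of $G$ give
\begin{equation}
I(R_0;O^n|T^n)=\sum_iI(R_0;O_i|T_iL_i)\le nr/2,
\end{equation}
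and similarly $I(W_0;O^n|T^n)\le nw/2$. Given $C^n$, only the qubits from the game mode are unknown, and their expected number is $n/2$. Each contributes at most two bits, so $I(M_1;J^n|B_0C^n)\le n$. Hence
\begin{equation}
I_B\le I(M_1;B_0T^n)+nr/2+n,\qquad I_C\le I(M_2;C_0T^n)+nw/2 .
\end{equation}
Using \eqref{eq:coop} with $\Sigma=T^n$, followed by \eqref{eq:caps}, we obtain
\begin{equation}
I_B+I_C\le n\big[\Lambda+\tfrac12-\tfrac12(s-r-w)\big],\qquad
I_C\le n\big[\Lambda-\tfrac12-\tfrac12(s-w)\big].
\end{equation}
The proposition now follows from \eqref{eq:fano}, applied to a long code with small error and rates close to $(R_B,R_C)$.
\end{proof}

Near the target rates, \eqref{eq:b3} still allows Charlie an uncertainty of order $\log d$ about $Y$. This grows linearly in $k$ and would overwhelm the factor $\lambda^k$. The next lemma uses \eqref{eq:b2} to reduce the uncertainty to that of a few qutrits, at the price of a small change in the state.

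\begin{lemma}\label{lem:decouple}
Suppose that a state \eqref{eq:single} satisfies $s-r-w\le2$ and $s-w\le2\log d$, and let $t$ be an integer with $1\le t\le k$. After embedding $W$ in a larger space, there are pure states $\sigma^{z,q}_{SWF}$ such that
\begin{equation}\label{eq:decouple}
\sum_{z,q}p(z,q)\,\tfrac12\|\rho^{z,q}_{SW}-\sigma^{z,q}_{SW}\|_1\le3t^{-1/4},\qquad
\sigma^{z,q}_{SF}\le\frac{9^t}{K}\,I_S\otimes\sigma^{z,q}_F .
\end{equation}
\end{lemma}

\begin{proof}
In the Clifford mode, write $Y=Y_1\cdots Y_N$ and define
\begin{equation}
r_j=\log3-H(Y_j|Y^{j-1}GZQR),\qquad w_j=\log3-H(Y_j|Y^{j-1}GZQW).
\end{equation}
Then $\sum_jr_j=r$ and $\sum_jw_j=w$. The distribution of $G$ is invariant under left multiplication by the swap of qutrits $j$ and $j+1$. So $Y_j$ may be replaced by $Y_{j+1}$ in these definitions, with the conditioning unchanged. As further conditioning cannot increase entropy, both $r_j$ and $w_j$ are nondecreasing in $j$.

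The distribution of $G$ is also invariant under left multiplication by the Fourier transform on qutrit $j$. So $r_j$ is unchanged if that qutrit is measured in the Fourier basis. By the uncertainty relation with quantum side information \cite{BCCRR}, the entropy of a standard-basis outcome of a qutrit given $W$, plus that of a Fourier-basis outcome given $R$, is at least $\log3$. Applying this for each value of $Y^{j-1}GZQ$ gives $r_j+w_j\le\log3$. In particular $r\le s-w\le2\log d$. It follows that
\begin{align}
t(\log3-w_t)&\le\sum_{j\le t}(\log3-r_j-w_j)+\sum_{j\le t}r_j\\
&\le(s-r-w)+\frac tN\,r\\
&\le3 .\label{eq:three}
\end{align}
The first inequality uses the monotonicity of $w_j$. The second uses $r_j+w_j\le\log3$ and the monotonicity of $r_j$. The third uses $N\ge2t\log d$.

After $G$ is applied, split $S=S_1S_2$, where $S_1$ consists of the first $t-1$ qutrits. By \eqref{eq:three} and data processing, $H(Y_t|S_1WGZQ)\le3/t$. For a Weyl operator $P$ on $S_2$, let $Y_P$ be the outcome of its spectral measurement. Invariance under the Clifford group of $S_2$ gives
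\begin{equation}
H(Y_P|S_1WGZQ)\le3/t
\end{equation}
for every $P$, the case $P=I$ being trivial. Fix a value of $G$ for which the average of this entropy over $P$ is at most $3/t$.

Purify each $G\rho^{z,q}_{SW}G^\dagger$ with a system $F$, and call the resulting pure state $\xi^{z,q}$. Apply \eqref{eq:coles} with $V_1=S_2F$ and $V_2=S_1W$. The pinched state commutes with $P$, so Pinsker's inequality and the triangle inequality give
\begin{equation}
\|\xi^{z,q}_{S_2F}-P\xi^{z,q}_{S_2F}P^\dagger\|_1\le2\sqrt{2H(Y_P|S_1W)_{\xi^{z,q}}}.
\end{equation}
Averaging over $P$ completely depolarizes $S_2$. By convexity of the norm and concavity of the square root,
\begin{equation}
\sum_{z,q}p(z,q)\,\eta_{z,q}\le2\sqrt{6/t},\qquad\text{where }
\eta_{z,q}=\Big\|\xi^{z,q}_{S_2F}-\frac{I_{S_2}}{\dim S_2}\otimes\xi^{z,q}_F\Big\|_1 .
\end{equation}

Enlarge $W$ so that $S_1W$ can purify any state of $S_2F$. By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, the product state above has a purification $\sigma^{z,q}$ with $\frac12\|\xi^{z,q}-\sigma^{z,q}\|_1\le\sqrt{\eta_{z,q}}$. The average of this distance is at most $3t^{-1/4}$. Moreover,
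\begin{equation}
\sigma^{z,q}_{SF}\le(\dim S_1)\,I_{S_1}\otimes\sigma^{z,q}_{S_2F}=\frac{9^{t-1}}{K}\,I_S\otimes\sigma^{z,q}_F,
\end{equation}
where the inequality holds for every bipartite state. Undoing $G$ preserves both estimates.
\end{proof}

\begin{lemma}\label{lem:guess}
Let $\sigma^{z,q}_{SWF}$ be pure states with $\sigma^{z,q}_{SF}\le(\kappa/K)\,I_S\otimes\sigma^{z,q}_F$. Use their marginals on $SW$ in \eqref{eq:single}, with any distribution $p$. Then in the game mode, some measurement of $EYW$ guesses $Z$ with error probability at most $\sqrt{\kappa\lambda^k}$.
\end{lemma}

\begin{proof}
We first show that each of the states $\sigma=\sigma^{z,q}$ satisfies
\begin{equation}\label{eq:dual}
K\,\|\Tr_S\sqrt{\sigma_{SW}}\|_2^2\le\kappa .
\end{equation}
This is an instance of a duality between R\'enyi entropies \cite{TBH}, and we verify it directly. Regard the vector $|\sigma\rangle$ as a map $V=\sum_y|y\rangle\otimes V_y$ from $F$ to $SW$, so that $\sigma_{SW}=VV^\dagger$. The operator $\omega=V^\dagger V$ and the block matrix $\Xi=[V_y^\dagger V_{y'}]_{y,y'}$ are the transposes of $\sigma_F$ and $\sigma_{SF}$. The hypothesis therefore says that $\omega^{-1/2}\Xi\omega^{-1/2}\le(\kappa/K)I$, with inverses taken on the support. Since $\sqrt{\sigma_{SW}}=V\omega^{-1/2}V^\dagger$, we obtain \eqref{eq:dual} from
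\begin{equation}
\|\Tr_S\sqrt{\sigma_{SW}}\|_2^2=\Big\|\sum_yV_y\omega^{-1/2}V_y^\dagger\Big\|_2^2
=\Tr\{\omega^{-1/2}\Xi\omega^{-1/2}\Xi\}\le\frac\kappa K\Tr\Xi=\frac\kappa K .
\end{equation}

Now put $\tau^{z,q}=|\cL|^kp(z,q)\,\sigma^{z,q}_{SW}$ and $X^{z,q}=\sqrt{K\tau^{z,q}}$. For each $z$,
\begin{equation}\label{eq:norms}
\E_q\Tr\tau^{z,q}\le1,\qquad\E_q\|\Tr_SX^{z,q}\|_2^2\le\kappa .
\end{equation}
In the game mode, the unnormalized state of $W$ for the values $(z,e,y)$ is $\pi(e)\,\tau^{z,q_z}_{u,y}$, in the notation \eqref{eq:Xuy}. The least error in discriminating two unnormalized states $\mu,\nu$ is $\frac12(\Tr\mu+\Tr\nu-\|\mu-\nu\|_1)$. By the Powers--St{\o}rmer inequality $\|\sqrt\mu-\sqrt\nu\|_2^2\le\|\mu-\nu\|_1$, this is at most $\|\sqrt\mu\sqrt\nu\|_1$. The optimal error probability thus obeys
\begin{equation}\label{eq:perr}
p_{\rm err}\le\E_e\sum_y\Big\|\sqrt{\tau^{0,q_0}_{u,y}}\sqrt{\tau^{1,q_1}_{u,y}}\Big\|_1 .
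\end{equation}

Fix $e$ and $y$, and abbreviate $\tau_z=\tau^{z,q_z}$ and $f_z=f^{q_z,u}_y$. By the polar decomposition, the corresponding term of \eqref{eq:perr} equals
\begin{align}
\big\|\tau_0^{1/2}(|f_0\rangle\langle f_1|\otimes I_W)\tau_1^{1/2}\big\|_1
&\le(\Tr\tau_0\,\Tr\tau_1)^{1/4}\,\big\|\tau_0^{1/4}(|f_0\rangle\langle f_1|\otimes I_W)\tau_1^{1/4}\big\|_2\\
&=(\Tr\tau_0\,\Tr\tau_1)^{1/4}\,\Big(\tfrac1K\Tr\{X^{0,q_0}_{u,y}X^{1,q_1}_{u,y}\}\Big)^{1/2},
\end{align}
where the inequality is H\"older's with exponents $4,2,4$. Consequently,
\begin{align}
p_{\rm err}^2&\le\E_e\sum_y\Tr\{X^{0,q_0}_{u,y}X^{1,q_1}_{u,y}\}\\
&=\E_u\sum_y\Tr\big\{(\E_{q|u}X^{0,q}_{u,y})(\E_{q|u}X^{1,q}_{u,y})\big\}\\
&\le\kappa\lambda^k .
\end{align}
The first inequality is Cauchy--Schwarz over $e$ and the $K$ values of $y$, together with the bound $\E_e\sqrt{\Tr\tau_0\Tr\tau_1}\le1$ from \eqref{eq:norms}. The equality holds because $q_0$ and $q_1$ are independent given $u$. The last inequality follows from Cauchy--Schwarz, Lemma~\ref{lem:repeat} for each value of $z$, and \eqref{eq:norms}.
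\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}(b)]
Suppose that $(\log d-\frac18,s-\frac18)\in\cC_{\rm tri}(\cN_k)$. Its sum rate is $\Lambda-\frac14$, so Proposition~\ref{prop:outer} with $\delta=\frac18$ gives a state with
\begin{equation}\label{eq:contr}
h\ge\tfrac18,\qquad s-r-w\le2,\qquad s-w\le2\log d .
\end{equation}
Apply Lemma~\ref{lem:decouple} with $t=\lfloor\sqrt k\rfloor$, and then Lemma~\ref{lem:guess} with $\kappa=9^t$. On the original state, the resulting measurement guesses $Z$ from $EYW$ with error probability at most
\begin{equation}
\varepsilon_k=3t^{-1/4}+3^t\lambda^{k/2}.
\end{equation}
The number $\lambda$ depends only on $\Gamma$, and $\lambda<1$ by Lemma~\ref{lem:sound}. Hence $\varepsilon_k\to0$ as $k\to\infty$. Once $\varepsilon_k\le\frac12$, data processing and Fano's inequality give $h\le h_2(\varepsilon_k)$, where $h_2$ is the binary entropy. For large $k$ this contradicts \eqref{eq:contr}.
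\end{proof}

\section{Proof of uncomputability}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that an approximation algorithm exists. Given a Turing machine, compute the graph $\Gamma$ of Theorem~\ref{thm:coloring}. For $k=1,2,\dots$, carry out the following test.

Construct $\cN_k$ and find an integer $\ell$ with $\ell\ge32(\Delta+1)$, where $\Delta=\Delta(\cN_k^{\otimes\ell})$. Such an $\ell$ can be found because $g$ is computable and sublinear. Run the algorithm on $\cN_k^{\otimes\ell}$. From its output, compute an estimate, with error at most $\Delta+1$, of the distance from the point $(\ell\log d,\ell s)$ to $\cC(\cN_k^{\otimes\ell})$. Stop if the estimate exceeds $2(\Delta+1)$.

Grouping channel uses into blocks of length $\ell$ shows that $\cC(\cN_k^{\otimes\ell})=\ell\,\cC(\cN_k)$. If the machine halts, the distance is zero for every $k$, by Theorem~\ref{thm:gap}(a) and \eqref{eq:regions}. The procedure then never stops. If the machine does not halt, the distance is at least $\ell/8\ge4(\Delta+1)$ for large $k$. This follows from Theorem~\ref{thm:gap}(b), since capacity regions are closed under lowering either rate. The procedure then stops.

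Running the procedure in parallel with the machine would thus decide the halting problem, which is impossible. Charlie's output is classical in every channel that was used.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
For a given $m$, the set $\cM_m(\cN)$ can be approximated to any precision, by searching a finite net of states and using the continuity of entropy in bounded dimension. Suppose that a computable $m(\cN)$ exists. Run the preceding procedure with $\cM_{m(\cN)}(\cN)$ in place of the capacity region, where $\cN=\cN_k^{\otimes\ell}$.

If the machine halts, then $(\ell\log d,\ell s)\in\cM(\cN)$, by Theorem~\ref{thm:gap}(a) and a tensor-power input. The distance is at most $\Delta$, so the estimate is at most $2\Delta+1$ and the procedure never stops. Otherwise the distance is at least $\ell/8$ for large $k$, because $\cM_m\subseteq\cC_{\rm tri}$ by Theorem~\ref{thm:DHL}, and the procedure stops. This again decides the halting problem.
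\end{proof}

\section{Conclusion}\label{sec:conclusion}

Together with \cite{WDW}, Theorem~\ref{thm:main} settles which patterns of sender--receiver entanglement lead to a computable classical capacity region for Hadamard broadcast channels. With no assistance, or with assistance for Bob only, the region is computable. With assistance for Charlie, alone or together with Bob, it is not. In the latter cases no formula that can be effectively evaluated describes the region for the whole class, even to within a constant number of bits. In particular, the classical theorems for degraded and for deterministic broadcast channels have no computable fully entanglement-assisted counterpart for degraded or for isometric quantum channels.

Three questions remain. Our channels have unbounded dimension, and we do not know whether the problem stays uncomputable when the dimension is fixed. The gap that we produce is small compared with $\log\dim A$, so approximation to within an arbitrarily small fixed fraction of $\log\dim A$ is not ruled out. Finally, the construction relies on the vectors $|\phi^x\rangle$ being overcomplete. It would be interesting to know whether the assisted regions are computable when these vectors form an orthonormal basis, which is the case of generalized dephasing channels.

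\begin{thebibliography}{99}

\bibitem{AS} R.~G. Ahmed and G.~Smith, No cardinality bound for squashed entanglement, arXiv:2609.14031.

\bibitem{AJW} A.~Anshu, R.~Jain, and N.~A. Warsi, One shot entanglement assisted classical and quantum communication over noisy quantum channels: A hypothesis testing and convex split approach, arXiv:1702.01940.

\bibitem{BG} S.~Beigi and A.~Gohari, On dimension bounds for auxiliary quantum systems, \emph{IEEE Trans. Inf. Theory} 60 (2014), arXiv:1207.3911.

\bibitem{BSST} C.~H. Bennett, P.~W. Shor, J.~A. Smolin, and A.~V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, \emph{IEEE Trans. Inf. Theory} 48, 2637 (2002).

\bibitem{BCCRR} M.~Berta, M.~Christandl, R.~Colbeck, J.~M. Renes, and R.~Renner, The uncertainty principle in the presence of quantum memory, \emph{Nature Physics} 6, 659 (2010).

\bibitem{BMZ} A.~Bhattacharyya, A.~Mehta, and Y.~Zhao, On the undecidability of quantum channel capacities, arXiv:2601.22471.

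\bibitem{Co} P.~J. Coles, Unification of different views of decoherence and discord, \emph{Phys. Rev. A} 85, 042103 (2012).

\bibitem{C72} T.~M. Cover, Broadcast channels, \emph{IEEE Trans. Inf. Theory} 18, 2 (1972).

\bibitem{DS} I.~Dinur and D.~Steurer, Analytical approach to parallel repetition, \emph{Proc. STOC} (2014).

\bibitem{DSV} I.~Dinur, D.~Steurer, and T.~Vidick, A parallel repetition theorem for entangled projection games, arXiv:1310.4113.

\bibitem{DHL} F.~Dupuis, P.~Hayden, and K.~Li, A father protocol for quantum broadcast channels, \emph{IEEE Trans. Inf. Theory} 56, 2946 (2010), arXiv:quant-ph/0612155.

\bibitem{G74} R.~G. Gallager, Capacity and coding for degraded broadcast channels, \emph{Probl. Peredachi Inf.} 10(3), 3 (1974).

\bibitem{H} S.~J. Harris, Universality of graph homomorphism games and the quantum coloring problem, arXiv:2305.18116.

\bibitem{J} Z.~Ji, Binary constraint system games and locally commutative reductions, arXiv:1310.3794.

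\bibitem{JNVWY} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, and H.~Yuen, $\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.

\bibitem{LALS} F.~Leditzky, M.~A. Alhejji, J.~Levin, and G.~Smith, Playing games with multiple access channels, \emph{Nature Communications} 11, 1497 (2020).

\bibitem{M79} K.~Marton, A coding theorem for the discrete memoryless broadcast channel, \emph{IEEE Trans. Inf. Theory} 25, 306 (1979).

\bibitem{P78} M.~S. Pinsker, Capacity of noiseless broadcast channels, \emph{Probl. Peredachi Inf.} 14(2), 28 (1978).

\bibitem{SV} J.~Sikora and A.~Varvitsiotis, Linear conic formulations for two-party correlations and values of nonlocal games, \emph{Math. Program.} 162, 431 (2017).

\bibitem{TBH} M.~Tomamichel, M.~Berta, and M.~Hayashi, Relating different quantum generalizations of the conditional R\'enyi entropy, \emph{J. Math. Phys.} 55, 082206 (2014).

\bibitem{WDW} Q.~Wang, S.~Das, and M.~M. Wilde, Hadamard quantum broadcast channels, arXiv:1611.07651.

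\bibitem{Wbook} M.~M. Wilde, \emph{Quantum Information Theory}, second edition, Cambridge University Press (2017).

\bibitem{WCDHW} L.~H. Wolff, M.~Christandl, B.~Durhuus, C.~Hirche, and A.~Winter, Incompressible quantum information, arXiv:2611.28361.

\bibitem{X} M.~Xiao, The uncomputability of quantum capacity, arXiv:2612.19998.

\bibitem{YHD} J.~Yard, P.~Hayden, and I.~Devetak, Quantum broadcast channels, arXiv:quant-ph/0603098.

\end{thebibliography}

\end{document}
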